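# A short proof of the Bogdan–Kolumbán closedness theorem for parametric equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Bogdan and Kolumbán proved that the solution map of a parametric equilibrium problem is closed at a given parameter if the domains converge in the sense of Mosco, the bifunctions satisfy a one-sided perturbation condition, and the limit bifunction is topologically pseudomonotone. This note gives a simpler proof of the full theorem. It tests the perturbed problems once, on an explicit set of indices, and uses only the definitions.

**Keywords** Equilibrium problems · Solution map · Topological pseudomonotonicity · Mosco convergence

**Mathematics Subject Classification (2020)** 49J40 · 49J53 · 49K40

## 1 Introduction

A basic question about an equilibrium problem with varying data is whether a limit of solutions solves the limit problem. Let $(X,\sigma)$ and $P$ be Hausdorff spaces. To each parameter $p\in P$ attach a nonempty set $D_p\subset X$, a function $f_p:X\times X\to\mathbb R$, and the problem

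$(EP)_p$ Find $a\in D_p$ with
$$f_p(a,b)\ge 0\quad\text{for all } b\in D_p. \tag{1}$$

Write $S(p)$ for its solution set, and fix $p_0\in P$. The following properties concern all nets $(p_i,a_i)_{i\in I}$ with $a_i\in S(p_i)$ and $p_i\to p_0$:

- $S$ is *closed at* $p_0$ if $a_i\xrightarrow{\sigma}a$ implies $a\in S(p_0)$;
- $(EP)_p$ is *generalized Hadamard well-posed at* $p_0$ if $S(p_0)\neq\emptyset$ and $(a_i)$ always has a subnet $\sigma$-converging to a point of $S(p_0)$;
- $(EP)_p$ is *Hadamard well-posed at* $p_0$ if $S(p_0)$ is a single point, to which $(a_i)$ always $\sigma$-converges.

Mosco [7] studied such questions for monotone variational inequalities. Bogdan and Kolumbán [2, Theorem 1] proved closedness for $(EP)_p$ from Mosco convergence of the domains, pseudomonotonicity in the sense of Brézis [5], and a perturbation condition called (**C**). Related results followed in [3,4] and, for vector problems, in [8]. Kanzow and Steck [6, Proposition 2.7] treated quasi-variational inequalities with a fixed bounded pseudomonotone operator. Bianchi, Miglierina and Ramazannejad [1, proof of Theorem 3.1] used a similar argument for a fixed bifunction satisfying, among other assumptions, a Lipschitz condition in its second variable.

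The proofs in [1,2,6] make two passes. They test the perturbed problems first with approximations of the limit point $a$, and then with approximations of an arbitrary feasible point $b$. In [1,6], norm estimates make the errors tend to zero. In the general setting of [2] no such estimates are available, and a subnet is extracted between the two passes.

The observation of this note is that (**C**) already gives $\liminf_i f_{p_0}(a_i,b)\ge0$ along the original net, for every $b\in D_{p_0}$. One pass is therefore enough. The step from this inequality to $a\in S(p_0)$ is not new: it is the standard use of pseudomonotonicity going back to [5], and it appears in [2, Lemma 1] and [6, Proposition 2.7]. The proof in [2] is already short, and Remark 1 records exactly what is saved. My comparison covers [1,2,6]; I have not been able to consult the proofs in [3,4,8].

Section 2 recalls the definitions. Section 3 contains the proof, its consequence for well-posedness when $X$ is compact, and examples showing that the remaining ingredients are needed. Section 4 obtains the theorem of [2] on constant domains as a special case.

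## 2 Definitions and auxiliary facts

As in [2], $X$ carries a second topology $\tau$, finer than $\sigma$.

**Definition 1** ([2, Definition 1], after Brézis and Aubin) A function $g:X\times X\to\mathbb R$ is *topologically pseudomonotone* if, whenever a net satisfies $a_i\xrightarrow{\sigma}a$ and $\liminf_i g(a_i,a)\ge0$, we have
$$g(a,b)\ge\limsup_i g(a_i,b)\quad\text{for all } b\in X.$$

**Definition 2** ([2, Definition 2], after Mosco) We write $D_p\xrightarrow{M}D_{p_0}$ if

(a) $a\in D_{p_0}$ whenever $p_i\to p_0$, $a_i\in D_{p_i}$ and $a_i\xrightarrow{\sigma}a$;

(b) each $b\in D_{p_0}$ admits points $b_p\in D_p$ with $b_p\xrightarrow{\tau}b$ as $p\to p_0$.

In (b) we may take $b_{p_0}=b$. Then $b_{p_i}\xrightarrow{\tau}b$ for every net $p_i\to p_0$.

A subset $J$ of a directed set $I$ is *cofinal* if for each $i\in I$ it contains some $j\ge i$. Such a set is directed, and a convergent net keeps its limit when restricted to it. For a real net, $\liminf_i u_i=\sup_i\inf_{j\ge i}u_j$. So if $\liminf_i u_i<-\varepsilon$, every tail contains a term below $-\varepsilon$; that is, $\{i:u_i<-\varepsilon\}$ is cofinal.

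## 3 Closedness of the solution mapping

The perturbation condition of [2] at $p_0$ reads as follows.

(**C**) For all nets with $p_i\to p_0$, $a_i\in S(p_i)$, $a_i\xrightarrow{\sigma}a$, $b_i\in D_{p_i}$ and $b_i\xrightarrow{\tau}b\in D_{p_0}$,
$$\liminf_i\big(f_{p_i}(a_i,b_i)-f_{p_0}(a_i,b)\big)\le0 .$$

**Theorem 1** ([2, Theorem 1]) *Assume that*

*(i) $D_p\xrightarrow{M}D_{p_0}$;*

*(ii) condition* (**C**) *holds at $p_0$;*

*(iii) $f_{p_0}$ is topologically pseudomonotone.*

*Then $S$ is closed at $p_0$.*

*Proof* Let $a_i\in S(p_i)$, $p_i\to p_0$ and $a_i\xrightarrow{\sigma}a$. We claim that
$$\liminf_i f_{p_0}(a_i,b)\ge0\quad\text{for all } b\in D_{p_0}. \tag{2}$$
Otherwise $J=\{i: f_{p_0}(a_i,b)<-\varepsilon\}$ is cofinal for some $b\in D_{p_0}$ and $\varepsilon>0$. Take $b_p$ as in Definition 2(b). By (1), $f_{p_i}(a_i,b_{p_i})\ge0$, so
$$f_{p_i}(a_i,b_{p_i})-f_{p_0}(a_i,b)>\varepsilon\quad\text{for all } i\in J.$$
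This contradicts (**C**) for the nets indexed by $J$, and proves (2).

By Definition 2(a), $a\in D_{p_0}$. Hence (2) holds for $b=a$, and (iii) gives $f_{p_0}(a,b)\ge\limsup_i f_{p_0}(a_i,b)$. For $b\in D_{p_0}$ the right side is nonnegative by (2). Thus $a\in S(p_0)$. □

The statement in [2] also assumes that every $S(p)$ is nonempty, which is not needed.

*Remark 1* Applied to the given net, (**C**) yields only $\limsup_i f_{p_0}(a_i,b)\ge0$. This bound is too weak for Definition 1, and subnets need not inherit it. The proof in [2] therefore derives it for $b=a$, extracts a subnet converging to the upper limit, and invokes (**C**) again on that subnet. Inequality (2) makes this detour unnecessary:

| | Proof in [2] | Proof above |
|---|---|---|
| Appeals to Definition 2(b) | two | one |
| Appeals to (1) and (**C**) | two each | one each |
| Change of net | extraction of a subnet converging to an upper limit | restriction to the explicit set $J$ |
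| The rule $\liminf(u_i+v_i)\le\limsup u_i+\liminf v_i$ | used | not used |

The well-posedness result of [2] follows directly, without passing through upper semicontinuity of $S$.

**Corollary 1** (cf. [2, Corollary 1]) *Assume (i)–(iii), and let $(X,\sigma)$ be compact and $S(p_0)$ nonempty. Then $(EP)_p$ is generalized Hadamard well-posed at $p_0$. If $S(p_0)=\{a\}$, it is Hadamard well-posed at $p_0$.*

*Proof* Let $a_i\in S(p_i)$ and $p_i\to p_0$. By compactness $(a_i)$ has a $\sigma$-convergent subnet, whose limit lies in $S(p_0)$ by Theorem 1.

Now let $S(p_0)=\{a\}$. If $(a_i)$ did not converge to $a$, it would stay outside some $\sigma$-neighborhood of $a$ on a cofinal set of indices. Its restriction to that set would contradict the first assertion. □

In the examples, $X=P=\{0\}\cup\{1/n:n\ge1\}$ has its usual topology, $\tau=\sigma$ and $p_0=0$. The first example shows that some change of net is unavoidable. Even together with (i) and (iii), the inequality in (**C**) for the given net alone does not make its limit a solution.

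*Example 1* Put $A=\{1/3,1/5,\dots\}$ and $B=\{0,1/2,1/4,\dots\}$. Let $D_p=X$ for all $p$, let $f_p(x,y)=-|x-p|$ for $p\ne0$, and let
$$f_0(x,y)=\begin{cases}-1,&(x,y)\in(A\times\{0\})\cup(B\times\{1\}),\\ 0,&\text{otherwise.}\end{cases}$$
Then $S(p)=\{p\}$ for $p\neq0$, $S(0)=\{1\}$, and (i) holds.

To check (iii), note that a net with a nonzero limit is eventually constant. If $a_i\to0$ and $\liminf_i f_0(a_i,0)\ge0$, then eventually $a_i\in B$, and so $f_0(a_i,\cdot)=f_0(0,\cdot)$.

Take $p_n=a_n=1/n$. For any $b_n\to b$, the difference in (**C**) equals $-f_0(1/n,b)$, which vanishes for infinitely many $n$. The inequality in (**C**) thus holds for this sequence, although $a_n\to0\notin S(0)$. Condition (**C**) itself fails for $b=0$ on the odd indices $n\ge3$. These form exactly the set $J$ of the proof, with $\varepsilon=1/2$.

The proof appeals once to each of Definition 2(a), Definition 2(b), (ii) and (iii). None of them can be omitted.

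*Example 2* In each case below, $1/n\in S(1/n)$ for all $n$ and $1\in S(0)$, but $0\notin S(0)$. The three assumptions not named hold by inspection.

- Without (a): $f_p\equiv0$ for all $p$, $D_p=X$ for $p\ne0$, and $D_0=\{1\}$.
- Without (b): $f_p(x,y)=x-y$ for all $p$, $D_p=\{p\}$ for $p\neq0$, and $D_0=X$.
- Without (ii): $D_p=X$ for all $p$, $f_p\equiv0$ for $p\neq0$, and $f_0(x,y)=x-y$.
- Without (iii): for all $p$, $D_p=X$, $f_p(0,y)=-1$, and $f_p(x,y)=0$ when $x\ne0$.

## 4 The case of constant domains

When $D_p=X$ for all $p$, Bogdan and Kolumbán replace (**C**) by a weaker condition.

(**C**′) For all nets with $p_i\to p_0$, $a_i\in S(p_i)$ and $a_i\xrightarrow{\sigma}a$, and for all $b\in X$,
$$\liminf_i\big(f_{p_i}(a_i,b)-f_{p_0}(a_i,b)\big)\le0 .$$

They treat this case by adapting their argument. It also follows from the statement of Theorem 1, because $\tau$ may be chosen freely.

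**Theorem 2** ([2, Theorem 2]) *Let $D_p=X$ for all $p$. If* (**C**′) *holds at $p_0$ and $f_{p_0}$ is topologically pseudomonotone, then $S$ is closed at $p_0$.*

*Proof* Let $\tau$ be the discrete topology. Definition 2 holds with $b_p=b$. A $\tau$-convergent net is eventually equal to its limit, so (**C**) coincides with (**C**′). Theorem 1 applies. □
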